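# On Computable Proper Learning over Connected Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computable proper learner is a continuous map from samples to indices. When features and indices range over connected spaces, this can rule out even approximate empirical risk minimization (ERM). We show, for Euclidean features and indices, that a computable proper PAC learner nevertheless exists as soon as a single example can be fitted. Our learners use the order of the sample, and ignoring the order has a cost. For continuous losses on boxes, suppose that the first topological obstruction occurs on distributions with $k$ atoms, where $2\le k<\infty$. At all but countably many accuracies, the optimal failure probability on $n$ examples is then $e^{-\Theta(n)}$ for general computable learners, and $\Theta(n^{-(k-1)/2})$ for those that ignore the order.

## 1. Introduction

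Over discrete domains, computable proper learning amounts to empirical risk minimization. A class of finite VC dimension on $\mathbb N$ has a computable proper PAC learner with a computable sample function exactly when it has a computable ERM [Ste]. Without the requirement on the sample function, the same holds for asymptotic ERMs [DKRS].

Ackerman, Asilis, Di, Freer, and Tristan [AAD+] extended computable learning to metric spaces. They present a class by a computable map $\mathfrak H\colon\mathcal I\times\mathcal X\to\mathcal Y$, and take a proper learner to be a map from samples to the index space $\mathcal I$. For $\mathcal Y=\{0,1\}$, they show that some ERM is computable in the realizable case [AAD+, Theorem 4.2]. A computable map into $\{0,1\}$ is locally constant, however, so interesting classes require a disconnected domain. To treat decision stumps, for instance, they delete the computable reals from the line.

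We ask what happens when the spaces are left connected: *which classes can be trained by a computable map from samples to parameters?* There are two natural settings. One may keep binary labels and let evaluation diverge on the decision boundary, or one may let the labels be continuous too. In both, the learner must be continuous, and topology can prevent it from fitting every sample.

We find that this obstructs ERM but almost never obstructs learning. A computable proper PAC learner exists if and only if samples of size *one* can be fitted. In particular, every fixed ReLU architecture with an output bias has one in the realizable case. Both discrete characterizations fail, already for slabs in the plane.

Obstructions on more than one example determine the cost of ignoring the order of the sample. For continuous losses we compute this cost: the optimal failure probability becomes polynomial, with an exponent that is a multiple of $1/2$. For example, a computable estimator of the top principal component can fail with exponentially small probability, while the best one that ignores the order fails with probability $\Theta(n^{-1/2})$.

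Section 2 collects background, and Section 3 introduces the two settings, with examples. Section 4 proves the upper and lower bounds. The main results are Theorem 4.3 and Corollary 4.10.

### 1.1. Related work

Computable PAC learning on $\mathbb N$ was introduced in [AAB+]. The characterizations in [Ste] and [DKRS], together with the realizable versions in [KK], are the closest results to ours. Our notion of computable proper learner is from [AAD+], whose Remark 4.3 notes that their ERM algorithms do not extend to real labels. Classifiers that diverge on their boundaries are studied in [CMPR], with a view to verification.

Topological obstructions to continuous aggregation are classical [Eck, Chi]. Ellis [Ell] shows that plane fitting, principal components, and other procedures must have singularities, and our two planar examples are arguments of this kind. Topology also limits replicable learning [CMY]. To our knowledge, these works do not determine how reliable a continuous learner can be, uniformly over all distributions.

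Our constructions borrow two ideas. One is rounding to a randomly shifted grid, as in [SZ] and [ILPS]. The other is von Neumann's use of the order within a pair of observations as a fair coin [vN].

## 2. Preliminaries

We write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm. A **box** is a product of nondegenerate compact intervals with rational endpoints.

### 2.1. Computable maps and spaces of measures

We use the standard notion of a computable map between computable metric spaces [Wei, AAD+]. Such maps are single-valued and continuous. A set is **effectively open** if membership in it is semidecidable. Equivalently, and uniformly, it has the form $\{\gamma>0\}$ for a computable function $\gamma$ with values in $[0,1]$. A map that is computable on each of two effectively open sets is computable on their union.

For a box $\mathcal Z\subseteq\mathbb R^q$, let $\mathcal P$ be the space of Borel probability measures on $\mathcal Z$, with the Wasserstein metric $W$. It is compact, as is the subspace $\mathcal P_k$ of measures supported on at most $k$ points. Integration of computable functions is computable [HR]. So are maxima and minima of computable functions over a box or over $\mathcal P$, uniformly in parameters.

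If $f_0\ge f_1\ge\cdots$ are nonnegative upper semicontinuous functions on a compact space, then
$$\inf_i\max f_i=\max\inf_i f_i. \tag{1}$$

Consider a product grid on $\mathcal Z$ of mesh at most $h$. Its multilinear interpolation weights $\omega_v$, indexed by the vertices $v$, form a continuous partition of unity. At each point at most $2^q$ weights are nonzero, and their vertices lie within $h$ of that point. Hence
$$\pi_h(\mathcal D)=\sum_v\Big(\int\omega_v\,d\mathcal D\Big)\delta_v$$
is continuous in $\mathcal D$, and $W(\pi_h(\mathcal D),\mathcal D)\le h$.

Write $\mathcal D_S$ for the empirical measure of $S\in\mathcal Z^n$. Applying Hoeffding's inequality to the weights of a fine grid gives, for each $\tau>0$,
$$\sup_{\mathcal D}\ \mathcal D^n\{S: W(\mathcal D_S,\mathcal D)\ge\tau\}\le e^{-\Omega(n)}. \tag{2}$$

### 2.2. Learning theory

Let $\mathcal Z$ be a space of examples, $\mathcal I$ an index space, and $\ell\colon\mathcal I\times\mathcal Z\to\mathbb R$ a bounded Borel loss. Put $L_{\mathcal D}(w)=\int\ell(w,z)\,d\mathcal D(z)$ and $L_S=L_{\mathcal D_S}$. The **excess error** of $w$ is
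$$R(w,\mathcal D)=L_{\mathcal D}(w)-\inf_{w'}L_{\mathcal D}(w').$$

A **proper learner** is a Borel map $\mathfrak A\colon\mathcal Z^{<\omega}\to\mathcal I$. We use the same term for maps defined on a single $\mathcal Z^n$. A learner is **symmetric** if permuting the sample does not change its output. It is an **asymptotic ERM** if $R(\mathfrak A(S),\mathcal D_S)\to0$ uniformly as the length of $S$ grows.

A learner is a **PAC learner** with **sample function** $m$ if, for every $\mathcal D$ and every $n\ge m(\epsilon,\delta)$, we have $R(\mathfrak A(S),\mathcal D)\le\epsilon$ with probability at least $1-\delta$ over $S\sim\mathcal D^n$. We call $m$ computable if it can be computed from $\lceil1/\epsilon\rceil$ and $\lceil1/\delta\rceil$. In the **realizable case**, all these requirements, including computability of the learner, are restricted to samples and distributions on which some index has zero error.

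For a $\{0,1\}$-valued loss, the **VC dimension** will mean that of the family of sets $\{z:\ell(w,z)=1\}$. We use the following form of the Vapnik–Chervonenkis bound. Its measurability hypotheses hold for Borel losses on Polish spaces.

**Theorem 2.1** ([BEHW, Appendix A3]). *Suppose the VC dimension is at most $d$, where $1\le d\le n$. The probability over $T\sim\mathcal D^n$ that some $w$ has $L_T(w)\le\epsilon/2$ and $L_{\mathcal D}(w)>\epsilon$ is at most $8(2en/d)^de^{-\epsilon n/16}$.*

## 3. Notions of proper learning over connected spaces

### 3.1. Binary labels

**Definition 3.1.** Let $\mathcal I=\mathbb R^p$ and $\mathcal Z=\mathbb R^q\times\{0,1\}\subseteq\mathbb R^{q+1}$. A **partial presentation** is given by a computable function $F\colon\mathbb R^p\times\mathbb R^q\to\mathbb R$. The hypothesis with index $w$ predicts $1$ where $F(w,x)>0$, predicts $0$ where $F(w,x)<0$, and diverges elsewhere. We say that $w$ is **correct** on $(x,y)$ if $(2y-1)F(w,x)>0$. The loss is $0$ in that case and $1$ otherwise.

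Let $\Phi_n\subseteq\mathcal Z^n$ be the set of realizable samples of size $n$. It is effectively open.

**Definition 3.2.** A **one-example learner** is a map $s\colon\Phi_1\to\mathcal I$ such that $s(z)$ is correct on $z$ for every $z\in\Phi_1$.

**Remark 3.3.** Given approximations to a realizable sample, one can always search for a consistent index. The index found may depend on the approximations, so this search does not define a function of the sample. As in [AAD+], we require that the same data always produce the same index.

### 3.2. Continuous labels

**Definition 3.4.** A **continuous problem** consists of boxes $\mathcal I$ and $\mathcal Z\subseteq\mathbb R^q$, together with a computable loss $\ell\colon\mathcal I\times\mathcal Z\to\mathbb R$. After a translation we assume $0\in\mathcal I$.

A computable presentation $\mathfrak H\colon\mathcal I\times\mathcal X\to[0,1]$ on boxes gives such a problem, with $\ell(w,(x,y))=|\mathfrak H(w,x)-y|$. We study continuous problems agnostically, allowing all $\mathcal D\in\mathcal P$. Note that $R$ is computable and uniformly continuous on $\mathcal I\times\mathcal P$.

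**Definition 3.5.** An **$\epsilon$-selection** on $\mathcal P_k$ is a continuous map $f\colon\mathcal P_k\to\mathcal I$ with $R(f(\mathcal D),\mathcal D)<\epsilon$ for all $\mathcal D\in\mathcal P_k$. The **obstruction number** $\kappa(\epsilon)$ is the least $k\ge1$ for which none exists, or $\infty$ if there is no such $k$. We call $\epsilon$ **regular** if $\kappa$ is constant near $\epsilon$.

Since $\kappa$ is nondecreasing, all but countably many $\epsilon>0$ are regular.

**Definition 3.6.** The **failure probability** of $\mathfrak A\colon\mathcal Z^n\to\mathcal I$ at accuracy $\epsilon$ is
$$\sup_{\mathcal D\in\mathcal P}\mathcal D^n\{S:R(\mathfrak A(S),\mathcal D)\ge\epsilon\}.$$
Let $\delta_n(\epsilon)$ be its infimum over computable learners, and $\delta_n^{\rm sym}(\epsilon)$ its infimum over computable symmetric learners.

In this setting, continuity is the only constraint that computability imposes.

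**Lemma 3.7.** *Both infima are unchanged if "computable" is replaced by "continuous". For rational $\epsilon$ and $\delta$, there is a search, uniform in $n,\epsilon,\delta$, that halts exactly when the relevant infimum is below $\delta$, and then returns a learner witnessing this.*

*Proof.* The functions $\chi_i(a)=\max(0,\min(1,1-i(\epsilon-a)))$ decrease to the indicator of $[\epsilon,\infty)$. By (1), the numbers
$$M_i(\mathfrak A)=\max_{\mathcal D}\int\chi_i\big(R(\mathfrak A(S),\mathcal D)\big)\,d\mathcal D^n(S)$$
decrease to the failure probability of a continuous learner $\mathfrak A$. Each $M_i$ is continuous in the uniform norm, and is computable when $\epsilon$ is rational.

Polynomial maps with rational coefficients, followed by projection onto $\mathcal I$, are dense among continuous learners. Averaging the polynomials over permutations gives the same statement for symmetric learners. This proves the first claim. For the second, search for such a map and an $i$ with $M_i<\delta$. ∎

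### 3.3. Examples

Write $x_\varphi=(\cos\varphi,\sin\varphi)$.

#### 3.3.1. Slabs

Let $F_{\rm slab}(w,x)=(w\cdot x)^2-1$ for $w,x\in\mathbb R^2$. This class is semialgebraic, so it has finite VC dimension. A computable one-example learner is given by $s(x,0)=0$ and $s(x,1)=2x/|x|^2$; the example $(0,1)$ is not realizable. We will see that the class has no continuous asymptotic ERM.

#### 3.3.2. A folded parameter

No continuous $s\colon[-4,4]\to\mathbb R$ satisfies $|x-s(x)^3+3s(x)|<1$ everywhere. Such a function would have $s(-4)<-2$ and $s(4)>2$, and so it would take the value $-1$ before first taking the value $1$. But $s(x)=-1$ forces $x>1$, while $s(x)=1$ forces $x<-1$.

Thus the partial presentation $1-|x-w^3+3w|$ has no continuous one-example learner. Likewise, the loss $|z-w^3+3w|$ on $\mathcal I=[-3,3]$ and $\mathcal Z=[-4,4]$ has $\kappa(\epsilon)=1$ for $\epsilon\le1$.

#### 3.3.3. The top principal component

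Let $\mathcal I=\mathcal Z=[-1,1]^2$ and
$$\ell(w,z)=|z|^4-2(w\cdot z)^2+|w|^4,$$
the squared Frobenius distance between $zz^{\mathsf T}$ and $ww^{\mathsf T}$. The minimizers of $L_{\mathcal D}$ are suitably scaled top eigenvectors of the second moment matrix. We claim that $\kappa(\epsilon)=2$ for $\epsilon\le1$.

On $\mathcal P_1$ we may select $w=z$. Suppose $f$ is an $\epsilon$-selection on $\mathcal P_2$. If $\mathcal D$ is supported on $\{\pm x_\varphi\}$, then $f(\mathcal D)\cdot x_\varphi\ne0$. Following $\delta_{x_\varphi}$ from $\varphi=0$ to $\varphi=\pi$ shows that $f(\delta_{x_0})\cdot x_0$ and $f(\delta_{-x_0})\cdot x_0$ have opposite signs. Following the mixtures of $\delta_{x_0}$ and $\delta_{-x_0}$ shows that they have the same sign, a contradiction.

#### 3.3.4. Every obstruction number occurs

Fix $k\ge2$ and let $\mathcal Z=[0,1]$. For $w\in[-2^k,2^k]^{k-1}$, let $P_w$ be the monic polynomial of degree $k-1$ whose other coefficients are $w$. Let $\mathcal D^*$ be uniform on $k$ distinct points, and choose a rational $c>0$ with $\int|P_w|\,d\mathcal D^*\ge2c$ for all $w$. With a further parameter $t\in[0,1]$, set
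$$\ell((w,t),z)=(1-t)|P_w(z)|+ct+4ct(1-t).$$
We claim that $\kappa(\epsilon)=k$ for $\epsilon\le c/2$.

For $\mathcal D\in\mathcal P_{k-1}$, the set of $w$ with $\int|P_w|\,d\mathcal D<\epsilon$ is nonempty and convex, and each $w$ satisfies this on an open set of measures. A partition of unity therefore yields an $\epsilon$-selection on $\mathcal P_{k-1}$, with $t=0$.

Taking $t=1$ shows that the optimal error is always at most $c$. Hence an $\epsilon$-selection on $\mathcal P_k$ can never have $t=1/2$, and must have $t>1/2$ at $\mathcal D^*$. At a point mass the optimal error is $0$, so it must have $t<1/2$. This is impossible, since a segment in $\mathcal P_k$ joins $\mathcal D^*$ to a point mass.

The partition of unity argument also shows that $\kappa\equiv\infty$ for any loss that is convex in the index.

## 4. Computability of proper learners

### 4.1. Upper bounds

A continuous learner may have to pass through bad indices while switching between good ones. Given a random seed, it could place these switches where the sample is unlikely to fall. Our learners are deterministic, and so they take the seed from the sample. This is possible unless the distribution is nearly a point mass, in which case it suffices to fit one example.

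#### 4.1.1. Binary labels

Fix a partial presentation, and integers $n\ge2q$ and $1\le b<n/2$. Here $b$ is the number of training errors we tolerate. Put $\eta=2^{-n}/12$. All constructions below are uniform in $n$ and $b$.

For $T=(z_1,\dots,z_n)\in\mathcal Z^n$, let $c(T)\in\mathcal Z$ be the coordinatewise median, taking the $\lceil n/2\rceil$th smallest value in each coordinate. Let $r(T)$ be the $(b+1)$st largest of the distances $\|z_i-c(T)\|$. Both $c$ and $r$ are computable.

We first build a learner that is given a seed $t$.

**Lemma 4.1.** *Suppose there is a computable one-example learner $s$. Then there are computable maps $\rho\colon\Phi_n\to(0,\infty)$ and $B\colon\Phi_n\times[\frac13,\frac23]\to\mathcal I$ with the following properties for each $T\in\Phi_n$.*

1. *We have $L_T(B(T,t))\le b/n$ for all $t$ outside a union of at most $2nq+2$ intervals of length $2\eta$.*
2. *If $r(T)\le\rho(T)/4$, then $L_T(B(T,t))\le b/n$ for all $t$.*

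*Proof.* We describe two ways to choose an index, and then join them.

*Fitting the median.* Let $G$ be the set of $T$ such that $c(T)\in\Phi_1$ and $s(c(T))$ is correct on at least $n-b$ entries of $T$. It is effectively open, so $G=\{\gamma>0\}$ for a computable $\gamma\ge0$.

If $T\in\Phi_n$ and $r(T)=0$, then at least $n-b$ entries equal $c(T)$, and so $T\in G$. Hence $\rho=r+\gamma$ is positive on $\Phi_n$. Put $\theta=r/\rho$, and note that $\theta(T)<1$ implies $T\in G$.

*Rounding.* A *cell* is a product of $n$ sets, each consisting of a box in $\mathbb R^q$ with a fixed label. A cell $C$ is *good* if some rational index is correct on every entry of every sample in $C$. By compactness this is semidecidable. Let $w(C)$ be the index found by a fixed search.

Enumerate the good cells that are closed balls with rational centers $T_j$ and rational radii $\rho_j\le1/2$, and put
$$\mu(T)=\max_{j\in\mathbb N}\,2^{-j}\max(0,\rho_j-\|T-T_j\|).$$
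This function is computable. For $T\in\Phi_n$ it is positive, and the closed ball of radius $\mu(T)$ about $T$ lies in a good cell.

Given $t$, let $N=\lceil2/\mu(T)+t\rceil$. Each of the $nq$ feature coordinates $u$ of $T$ lies in the interval $[(a_u-2)/N,\,a_u/N]$, where $a_u=\lceil Nu+t\rceil$. These intervals and the labels of $T$ define a cell $C(T,t)$. It contains $T$ and has diameter at most $\mu(T)$, so it is good.

*Joining the two.* Define
$$v(T,t)=\begin{cases}s(c(T))&\text{if }\theta(T)<t,\\ w(C(T,t))&\text{otherwise.}\end{cases}$$
This index always makes at most $b$ errors on $T$, but it may be discontinuous.

Let $\Delta_1$ be the least distance from $\mathbb Z$ among the numbers $2/\mu(T)+t$ and $Nu+t$. It is a computable function of $(T,t)$. Indeed, given a precision, we can verify either that the first of these distances is below that precision, or that it is positive. In the first case we answer $0$, and in the second we can compute $N$. Now put
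$$\Delta=\max\big(t-\theta,\ \min(\theta-t,\Delta_1)\big),\qquad B=\max\big(0,\min(1,2\Delta/\eta-1)\big)\cdot v.$$
On $\{\Delta>0\}$, every comparison and ceiling needed for $v$ can be decided, so $B$ is computable there. On $\{\Delta<\eta/2\}$ we have $B=0$. These effectively open sets cover the domain, so $B$ is computable.

We have $B=v$ whenever $\Delta\ge\eta$. If $\theta\le1/4$, then $\Delta\ge1/12$ for all $t$, which proves the second property. In general, $\Delta<\eta$ implies $|t-\theta|<\eta$ or $\Delta_1<\eta$. For fixed $T$, the integer $N$ takes at most two values. So $t$ must lie within $\eta$, modulo $1$, of one of at most $2nq+2$ numbers determined by $T$. This proves the first property. ∎

Next we extract the seed. Von Neumann's comparison of two observations is discontinuous, so we use a truncated linear function of their difference. Any one such function has a kernel, and we therefore vary it from pair to pair.

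**Lemma 4.2.** *There is a computable map $\xi\colon\mathcal Z^{2n}\times(0,\infty)\to[\frac13,\frac23]$ with the following property. If independent $u,u'\sim\mathcal D$ satisfy $\Pr(\|u-u'\|>\sigma)\ge\alpha$, then for every interval $J$ of length $2\eta$,*
$$\Pr_{U\sim\mathcal D^{2n}}\big(\xi(U,\sigma)\in J\big)\le e^{-\alpha n/4}.$$

*Proof.* For $v\in\mathbb R^{q+1}$, let $P_v(i)=\sum_{l=0}^qv_li^l$, and put $\Lambda=(q+1)(n+1)^q$. The Lagrange basis polynomials for any $q+1$ nodes in $\{1,\dots,n\}$ have coefficients of size at most $(n+1)^q$. So if $\|v\|>\sigma$, then $|P_v(i)|>\sigma/\Lambda$ for all but at most $q$ values $i\in\{1,\dots,n\}$.

Write $U=(u_1,u_1',\dots,u_n,u_n')$. Let $\beta_i$ be $\Lambda P_{u_i-u_i'}(i)/\sigma$ truncated to $[-1,1]$, and set
$$\xi=\frac12+\frac16\sum_{i=1}^n2^{-i}\beta_i.$$
The $\beta_i$ are independent and symmetrically distributed. Since the pairs are identically distributed, the probabilities $p_i=\Pr(|\beta_i|=1)$ satisfy $\sum_ip_i\ge\alpha(n-q)\ge\alpha n/2$.

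Condition on the set $E=\{i:|\beta_i|=1\}$ and on the values $\beta_i$ for $i\notin E$. The remaining signs are uniform and independent. Distinct choices of signs give values of $\xi$ that differ by at least $2^{-n}/3>2\eta$, so at most one choice lands in $J$. Therefore
$$\Pr(\xi\in J)\le\mathbb E\,2^{-|E|}=\prod_i(1-p_i/2)\le e^{-\alpha n/4}.\qquad∎$$

**Theorem 4.3.** *For a partial presentation on $\mathbb R^q$ of VC dimension at most $d$, where $1\le d<\infty$, the following are equivalent.*

1. *There is a computable proper PAC learner in the realizable case.*
2. *There is a computable one-example learner.*
3. *There is a computable proper PAC learner in the realizable case that has a computable sample function.*

*When these hold, one can compute from rational $\epsilon,\delta\in(0,1)$ a proper learner that attains error $\epsilon$ with probability at least $1-\delta$, on every realizable distribution, using*
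$$O\Big(q+\frac{d\log(2/\epsilon)+\log(2q/\delta)}{\epsilon}\Big)$$
*examples. The implied constant is absolute.*

Apart from the terms involving $q$, this is the classical bound for ERM.

*Proof.* Clearly clause 3 implies clause 1. If $\mathfrak A$ is as in clause 1, apply it to $\max(1,m(\frac12,\frac12))$ copies of $z\in\Phi_1$. The PAC condition for $\delta_z$ shows that its output is correct on $z$, which gives clause 2.

Assume clause 2. Split a sample of size $3n$ into $T\in\mathcal Z^n$ and $U\in\mathcal Z^{2n}$, and define
$$\mathfrak A(T,U)=B\big(T,\ \xi(U,\rho(T)/8)\big).$$
This is computable on realizable samples. We assign the value $0$ when $T\notin\Phi_n$.

Fix a realizable $\mathcal D$ and put $\alpha=b/(6n)$. Let $r_0\ge0$ be least such that independent $u,u'\sim\mathcal D$ satisfy $\Pr(\|u-u'\|>r_0)\le\alpha$. By Fubini's theorem, some point $z$ has $\Pr(\|u-z\|>r_0)\le\alpha$.

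Except with probability $\binom nb\alpha^b\le(e/6)^b\le2^{-b}$, at most $b$ entries of $T$ are farther than $r_0$ from $z$. Since $b<n/2$, we then have $\|c(T)-z\|\le r_0$, and hence $r(T)\le2r_0$.

Fix such a $T\in\Phi_n$. If $r(T)\le\rho(T)/4$, then the output makes at most $b$ errors on $T$, whatever the seed. Otherwise $\rho(T)/8<r_0$, and Lemma 4.2 applies with $\sigma=\rho(T)/8$. By Lemma 4.1, the output then makes more than $b$ errors with probability at most $(2nq+2)e^{-b/24}$.

Combining this with Theorem 2.1, for $n\ge d$ and $b\le\epsilon n/2$ we obtain
$$\Pr\big(L_{\mathcal D}(\mathfrak A(T,U))>\epsilon\big)\le8(2en/d)^de^{-\epsilon n/16}+(2nq+3)e^{-b/24}. \tag{3}$$
Taking $b=\lfloor\epsilon n/2\rfloor$ gives the stated number of examples.

For clause 3 we need a single learner for all $\epsilon$ and $\delta$. On a sample $S$, use $n=\lfloor|S|/3\rfloor$ and $b=\lfloor\sqrt n\rfloor$, discarding any extra entries, and output $0$ if $n<\max(5,2q)$. Then (3) applies once $n\ge\max(5,2q,d,4/\epsilon^2)$, and its right side tends to $0$ at a computable rate. ∎

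**Corollary 4.4.** *Suppose a partial presentation has finite VC dimension and a bias parameter, so that $F((w,a),x)=F_0(w,x)+a$. Then it satisfies the conditions of Theorem 4.3. This applies to every fixed ReLU architecture with an output bias.*

*Proof.* Take $s(x,y)=(0,\ 2y-1-F_0(0,x))$. A ReLU architecture is computable and semialgebraic, and so has finite VC dimension. ∎

#### 4.1.2. Continuous labels

Fix a continuous problem and an integer $k\ge2$. A symmetric learner cannot set aside part of its sample as a seed. Instead we place its switches on a generic hypersurface. Such a hypersurface contains few of the samples that can be formed from any small set of points, and this forces it to have small probability under every distribution that is spread out.

Call $\mathcal D$ **$a$-spread** if $\mathcal Z$ can be partitioned into $k$ Borel sets, each of measure at least $a$.

**Lemma 4.5.** *Let $a>0$, and put $\zeta_n=(n^2+k/a^2)2^{-n}$. Any finite family of continuous functions $\mathcal Z^n\to\mathbb R$ can be uniformly approximated by polynomials $g_0,\dots,g_M$ such that, for all $i\ne j$ and all $a$-spread $\mathcal D$,*
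$$\mathcal D^n(g_i=g_j)\le q(1-a/2)^{n-1}+\zeta_n.$$
*If the functions are symmetric, one can instead choose symmetric polynomials with*
$$\mathcal D^n(g_i=g_j)\le11q\,(2/a)^{k/2}\,n^{-(k-1)/2}+\zeta_n.$$

*Proof.* By a *configuration* we mean an $n$-tuple in the first case, and a multiset of size $n$ in the second. Put $N=2^n$. Let $V$ be the space of all polynomials, respectively all symmetric polynomials, up to a degree that is at least $nqN$ and is large enough for the desired approximation.

Fix a basis of $V$ with rational coefficients. Choose the $g_j$ so that their coordinates in this basis are jointly algebraically independent over $\mathbb Q$; such choices are dense. For $i\neq j$, the coordinates of $g=g_i-g_j$ are then algebraically independent as well.

*Step 1: if $E\subseteq\mathcal Z$ and $|E|\le N$, then $g$ vanishes on at most $q|E|$ configurations with entries in $E$.*

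Suppose it vanishes on $t=q|E|+1$ of them. Any two configurations are separated by an element of $V$ of degree at most $n$. For tuples, use a coordinate. For multisets, project to a line injectively on $E$ and use one of the first $n$ power sums.

By subtracting constants and multiplying, we obtain for each of the $t$ configurations an element of $V$ that vanishes on the other $t-1$ but not on it. So the coordinates of $g$ satisfy $t$ independent linear equations over the field generated by the coordinates of the points of $E$. Their transcendence degree over $\mathbb Q$ is thus at most $q|E|+\dim V-t<\dim V$, a contradiction.

*Step 2: measures with small support.*

Let $Q$ be $(a/2)$-spread, with support $E$ of size at most $N$. Step 1 applies to every subset of $E$. By Hall's theorem, we can assign each configuration over $E$ on which $g$ vanishes to one of its entries, with no point receiving more than $q$ configurations. Hence
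$$Q^n(g=0)\le q\sum_{z\in E}p_z,$$
where $p_z$ is the largest probability of a configuration containing $z$.

For tuples, $p_z\le Q(z)(1-a/2)^{n-1}$, because no atom has mass above $1-a/2$. So $Q^n(g=0)\le q(1-a/2)^{n-1}$.

For multisets, put $\lambda_z=nQ(z)$ and $y_z=\min(1,\lambda_z)$. The multiset with multiplicities $(n_z)$ has probability
$$\frac{n!\,e^n}{n^n}\prod_{z\in E}\frac{e^{-\lambda_z}\lambda_z^{n_z}}{n_z!}.$$
The first factor is at most $e\sqrt n$.

Every Poisson probability with mean $\lambda$ is at most $(1+2\lambda)^{-1/2}$. Indeed, for $\lambda<1$ the largest is $e^{-\lambda}$. For $\lambda\ge1$, Stirling's formula bounds the largest by $(2\pi\lfloor\lambda\rfloor)^{-1/2}\le(\pi\lambda)^{-1/2}$. When $n_z\ge1$, the factor for $z$ is also at most $\lambda_z$, and hence at most $\sqrt3\,y_z(1+2\lambda_z)^{-1/2}$.

Next, observe that
$$1+2\lambda_z\ge(1+\lambda_z)(1+y_z/2)\ge(1+\lambda_z)e^{y_z/3}.$$
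Grouping the points into the $k$ parts gives $\prod_z(1+\lambda_z)\ge(an/2)^k$. With $Y=\sum_zy_z$, we conclude that
$$\sum_zp_z\le e\sqrt{3n}\,(an/2)^{-k/2}\,Ye^{-Y/6}\le11\,(2/a)^{k/2}\,n^{-(k-1)/2},$$
since $Ye^{-Y/6}\le6/e$.

*Step 3: arbitrary measures.*

Let $\mathcal D$ be $a$-spread, and let $Q$ be the empirical measure of $N$ independent draws from $\mathcal D$. By Chebyshev's inequality, $Q$ is $(a/2)$-spread except with probability $k/(a^2N)$.

When we sample $n$ of these draws with replacement, no draw is repeated except with probability at most $n^2/N$. Conditioned on no repetition, the result has law $\mathcal D^n$. So $\mathcal D^n(g=0)\le\mathbb E\,Q^n(g=0)+n^2/N$, and Step 2 completes the proof. ∎

**Theorem 4.6.** *If $\kappa(\epsilon)\ge k$ for an integer $k\ge2$, then*
$$\delta_n(\epsilon)\le e^{-\Omega(n)}\qquad\text{and}\qquad\delta_n^{\rm sym}(\epsilon)=O\big(n^{-(k-1)/2}\big).$$

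*Proof.* There is an $\epsilon$-selection on $\mathcal P_{k-1}$. By compactness it is an $\epsilon_0$-selection for some $\epsilon_0<\epsilon$. By the Tietze theorem it extends to a continuous map $f_0\colon\mathcal P\to\mathcal I$.

The space $\mathcal P$ is covered by the open set $\{\mathcal D:R(f_0(\mathcal D),\mathcal D)<\epsilon_0\}$ together with the open sets $\{\mathcal D\notin\mathcal P_{k-1}:R(w,\mathcal D)<\epsilon_0\}$ for $w\in\mathcal I$. A finite subcover yields constant maps $f_1,\dots,f_M$, with $M\ge1$, and a partition of unity $\psi_0,\dots,\psi_M$ such that

- $\psi_j(\mathcal D)>0$ implies $R(f_j(\mathcal D),\mathcal D)<\epsilon_0$, and
- $\psi_0=1$ on $\mathcal P_{k-1}$.

Let $K=\{\psi_0\le3/4\}$. Each measure in $K$ has at least $k$ points in its support, and so gives positive mass to $k$ disjoint open sets. A positive lower bound on these masses persists in a neighborhood of the measure. As $K$ is compact, all its members are $a$-spread for a single $a>0$. None of these choices depends on $n$.

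Apply Lemma 4.5 to approximate the functions $S\mapsto\psi_j(\mathcal D_S)$ to within $1/(10(M+1))$. Let $j(S)$ be the least index maximizing $g_j(S)$, and let $\Gamma(S)$ be the gap between the largest and second largest of these values. Some $\psi_j(\mathcal D_S)$ is at least $1/(M+1)$, and so $\psi_{j(S)}(\mathcal D_S)>0$.

For $0<\eta\le1/10$, define
$$\mathfrak A(S)=\min\big(1,\Gamma(S)/\eta\big)\cdot f_{j(S)}(\mathcal D_S).$$
This takes values in $\mathcal I$, and it is continuous because $j$ is locally constant where $\Gamma>0$. It is symmetric if the $g_j$ are.

The map $\mathcal D\mapsto\mathcal D^n(\Gamma\le\eta)$ is upper semicontinuous. So by (1) we may choose $\eta$, depending on $n$, such that
$$\sup_{\mathcal D\in K}\mathcal D^n(\Gamma\le\eta)\le\sup_{\mathcal D\in K}\mathcal D^n(\Gamma=0)+2^{-n}. \tag{4}$$

Choose $\tau>0$ so that moving a measure by less than $\tau$ changes every $R(w,\cdot)$ by less than $\epsilon-\epsilon_0$, and changes $\psi_0$ by less than $1/12$. By (2), we have $W(\mathcal D_S,\mathcal D)<\tau$ except with probability $e^{-\Omega(n)}$. On this event, the learner succeeds provided that $\Gamma(S)>\eta$.

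If $\mathcal D\notin K$, this is automatic, as $\psi_0(\mathcal D_S)>2/3$ gives $\Gamma(S)>1/3-1/10$. If $\mathcal D\in K$, we use (4) and sum the bound of Lemma 4.5 over the pairs $i\ne j$. This gives the two rates for continuous learners, and hence for computable ones by Lemma 3.7. ∎

**Corollary 4.7.** *A continuous problem has a computable proper PAC learner if and only if, for every $\epsilon>0$, some continuous $s\colon\mathcal Z\to\mathcal I$ satisfies $\ell(s(z),z)<\min_w\ell(w,z)+\epsilon$ for all $z$. In that case it has one with a computable sample function.*

*Proof.* For necessity, apply the learner to sufficiently long constant samples. Conversely, the condition says that $\kappa(\epsilon)\ge2$ for all $\epsilon$. By Theorem 4.6 and Lemma 3.7, we can compute sizes $n_1<n_2<\cdots$ and learners $\mathfrak A_i$ on $\mathcal Z^{n_i}$ whose failure probability at accuracy $1/i$ is below $1/i$. Given $S$, take the largest $i$ with $n_i\le|S|$, and apply $\mathfrak A_i$ to the first $n_i$ entries. If there is no such $i$, output $0$. ∎

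### 4.2. Lower bounds

The following bounds use only continuity, and so they hold relative to every oracle.

#### 4.2.1. Binary labels

By Theorem 4.3, slabs have a computable proper PAC learner with a computable sample function. At fixed $\epsilon$, they can be computably learned from $O(\log(2/\delta))$ examples. We now show that neither an asymptotic ERM nor a symmetric learner can do this.

**Theorem 4.8.** *Let $n\ge2$, and let $\mathfrak A\colon\Phi_n\to\mathbb R^2$ be a continuous proper learner for $F_{\rm slab}$.*

1. *Some realizable $S$ has $L_S(\mathfrak A(S))\ge1/3$. In particular, there is no computable asymptotic ERM in the realizable case.*
2. *If $\mathfrak A$ is symmetric, then for some realizable distribution its error is at least $1/2$ with probability at least $1/(2\sqrt n)$. So for $\epsilon<1/2$, symmetric learners need $\Omega(\delta^{-2})$ examples.*

*Proof.* For $\varphi\in[0,\pi]$, let $S_\varphi$ consist of $\lfloor n/2\rfloor$ copies of $(x_0,1)$ followed by $\lceil n/2\rceil$ copies of $(x_\varphi,1)$. Any sufficiently long vector that is orthogonal to neither feature realizes this sample. Put $w_\varphi=\mathfrak A(S_\varphi)$.

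The product $(w_\varphi\cdot x_0)(w_\varphi\cdot x_\varphi)$ is nonnegative at $\varphi=0$ and nonpositive at $\varphi=\pi$, so it vanishes at some $\varphi$. There $w_\varphi$ errs on one of the two examples, which proves the first claim.

For the second, give these two examples equal weight. A sample is then a rearrangement of $S_\varphi$ with probability at least $\binom n{\lfloor n/2\rfloor}2^{-n}\ge1/(2\sqrt n)$. ∎

We do not prove a matching upper bound for symmetric learners with binary labels, where the compactness used in Theorem 4.6 is unavailable.

#### 4.2.2. Continuous labels

Here both bounds of Theorem 4.6 are tight. The idea is to turn a learner into a selection on $\mathcal P_k$. Weights vary continuously while multiplicities do not, so we allow a bounded number of sample points to be in transit between atoms.

**Theorem 4.9.** *If $\kappa(\epsilon_1)\le k<\infty$ and $0<\epsilon<\epsilon_1$, then for all sufficiently large $n$,*
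$$\delta_n(\epsilon)\ge e^{-O(n)}\qquad\text{and}\qquad\delta_n^{\rm sym}(\epsilon)=\Omega\big(n^{-(k-1)/2}\big).$$

*Proof.* Put $J=k2^q$. Choose $\tau>0$ so that moving a measure by at most $2\tau$ changes every $R(w,\cdot)$ by at most $\epsilon_1-\epsilon$, and let $n\ge J\operatorname{diam}(\mathcal Z)/\tau$. Let $\Sigma\subseteq\mathcal Z^n$ be the compact set of samples that take at most $k$ distinct values after at most $J$ entries are deleted.

We claim that for every continuous $\mathfrak A\colon\mathcal Z^n\to\mathcal I$, some $S\in\Sigma$ has $R(\mathfrak A(S),\mathcal D_S)\ge\epsilon$. Suppose not. By compactness, there is an $h\in(0,\tau]$ such that $R(\mathfrak A(S),\mathcal D_S)<\epsilon$ for all $S$ within $h$ of $\Sigma$.

Order the vertices of a grid of mesh at most $h$. Let $\sigma_{\mathcal D}\colon[0,1]\to\mathcal Z$ be the step function that visits the vertices in this order, staying at $v$ for time $\pi_h(\mathcal D)(\{v\})$. Define $S(\mathcal D)\in\mathcal Z^n$ by
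$$S(\mathcal D)_i=n\int_{(i-1)/n}^{i/n}\sigma_{\mathcal D}(t)\,dt.$$
This sample depends continuously on $\mathcal D$.

For $\mathcal D\in\mathcal P_k$, the function $\sigma_{\mathcal D}$ has at most $J$ steps. So all but at most $J$ entries of $S(\mathcal D)$ are vertices within $h$ of an atom of $\mathcal D$, and $S(\mathcal D)$ is within $h$ of $\Sigma$. Coupling through $[0,1]$ also gives
$$W(\mathcal D_{S(\mathcal D)},\mathcal D)\le J\operatorname{diam}(\mathcal Z)/n+h\le2\tau.$$
Hence $\mathcal D\mapsto\mathfrak A(S(\mathcal D))$ is an $\epsilon_1$-selection on $\mathcal P_k$. This contradicts $\kappa(\epsilon_1)\le k$, and proves the claim.

Take $S$ as in the claim, and draw samples from $\mathcal D_S$. Let $n_1,\dots,n_t$ be the multiplicities in $S$. Then $t\le k+J$ and $\prod_in_i\le n^kJ^J$. The sequence $S$ itself has probability
$$\prod_i(n_i/n)^{n_i}\ge(k+J)^{-n},$$
because a distribution on $t$ points has entropy at most $\log t$. This gives the first bound.

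A symmetric learner also fails on every rearrangement of $S$. By Stirling's formula, these have total probability
$$\frac{n!}{\prod_in_i!}\prod_i\Big(\frac{n_i}n\Big)^{n_i}\ge\frac{\sqrt{2\pi n}}{e^t\sqrt{\prod_in_i}}\ge e^{-(k+J)}J^{-J/2}\,n^{-(k-1)/2}.\qquad∎$$

**Corollary 4.10.** *For every continuous problem and every regular $\epsilon$, the optimal failure probabilities of computable proper learners are as follows, with constants depending on the problem and on $\epsilon$.*

| Obstruction number | $\delta_n(\epsilon)$ | $\delta_n^{\rm sym}(\epsilon)$ |
|---|---|---|
| $\kappa(\epsilon)=1$ | $1$ | $1$ |
| $\kappa(\epsilon)=k$ with $2\le k<\infty$ | $e^{-\Theta(n)}$ | $\Theta(n^{-(k-1)/2})$ |
| $\kappa(\epsilon)=\infty$ | at most $e^{-\Omega(n)}$ | at most $e^{-\Omega(n)}$ |

*Every row, and every value of $k$, occurs.*

*Proof.* If $\kappa(\epsilon)=1$, then $\delta_z\mapsto\mathfrak A(z,\dots,z)$ is not an $\epsilon$-selection, and so $\mathfrak A$ fails surely on some point mass. The second row combines Theorems 4.6 and 4.9.

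In the third row, regularity gives an $\epsilon_0<\epsilon$ with $\kappa(\epsilon_0)=\infty$. Take a grid of sufficiently small mesh $h$, with $M$ vertices, and an $\epsilon_0$-selection $f$ on $\mathcal P_M$. By (2) and the uniform continuity of $R$, the continuous symmetric learner $S\mapsto f(\pi_h(\mathcal D_S))$ has failure probability at most $e^{-\Omega(n)}$. Now apply Lemma 3.7.

The last assertion follows from Sections 3.3.2 and 3.3.4. ∎

## References

[AAB+] S. Agarwal, N. Ananthakrishnan, S. Ben-David, T. Lechner, and R. Urner, *On learnability with computable learners*, ALT 2020.

[AAD+] N. Ackerman, J. Asilis, J. Di, C. Freer, and J.-B. Tristan, *On computable learning of continuous features*, arXiv:2111.14630. See also *Computable PAC learning of continuous features*, LICS 2022.

[BEHW] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, *Learnability and the Vapnik–Chervonenkis dimension*, J. ACM 36 (1989).

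[Chi] G. Chichilnisky, *Social choice and the topology of spaces of preferences*, Adv. Math. 37 (1980).

[CMPR] T. Crook, J. Morgan, A. Pauly, and M. Roggenbach, *A computability perspective on (verified) machine learning*, arXiv:2102.06585.

[CMY] Z. Chase, S. Moran, and A. Yehudayoff, *Stability and replicability in learning*, FOCS 2023.

[DKRS] V. Delle Rose, A. Kozachinskiy, C. Rojas, and T. Steifer, *Find a witness or shatter: the landscape of computable PAC learning*, COLT 2023.

[Eck] B. Eckmann, *Räume mit Mittelbildungen*, Comment. Math. Helv. 28 (1954).

[Ell] S. P. Ellis, *Singularity of data analytic operations*, arXiv:1307.7624.

[HR] M. Hoyrup and C. Rojas, *Computability of probability measures and Martin-Löf randomness over metric spaces*, Inform. and Comput. 207 (2009).

[ILPS] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, *Reproducibility in learning*, STOC 2022.

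[KK] D. Kattermann and L. S. Krapp, *Recursively enumerably representable classes and computable versions of the fundamental theorem of statistical learning*, arXiv:2511.02644.

[Ste] T. F. Sterkenburg, *On characterizations of learnability with computable learners*, COLT 2022.

[SZ] M. Saks and S. Zhou, *$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$*, J. Comput. System Sci. 58 (1999).

[vN] J. von Neumann, *Various techniques used in connection with random digits*, Nat. Bur. Standards Appl. Math. Ser. 12 (1951).

[Wei] K. Weihrauch, *Computable Analysis: An Introduction*, Springer, 2000.
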